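# Bounding the Privacy Onion with an Inverse-Distance Law for the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network stores each training example with a dual coefficient, and examples with large coefficients are the easiest to reconstruct. Deleting them exposes others, an effect known as the privacy onion. We ask how large this inherited exposure can be. We show that the neural tangent kernel of a ReLU network with biases satisfies $|(K^{-1})_{ij}|\le C/\|x_i-x_j\|$ on *every* finite subset of the sphere. The constant does not depend on the number of points, their separation, the input dimension or the ridge parameter. Consequently, no sequence of deletions moves a surviving coefficient by more than a constant times the total original magnitude of the deleted coefficients. With smooth activations the amplification is unbounded on three points. The proof rests on a sharp inequality for Euclidean distance matrices, $|(D^{-1})_{ij}|\le 1/D_{ij}$. As a second application, we prove that datasets distilled with the reconstruction loss transfer to linearized finite networks without any conditioning assumption.

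## 1 Introduction

Trained networks can reveal their training data, and they reveal some examples more readily than others. Loo et al. (2024) explain this in the neural tangent kernel (NTK) regime. There the parameter change is $\sum_i\alpha_i\nabla_\theta f(x_i)$, with dual coefficients $\alpha=K^{-1}y$. At infinite width their attack recovers every example with $\alpha_i\ne0$, and in their experiments it does better on examples with larger $|\alpha_i|$. We call $|\alpha_i|$ the *exposure* of example $i$.

An obvious defense is to delete the most exposed examples and retrain. Loo et al. observe that other examples then become easy to reconstruct, and they suggest studying how the coefficients interact. Two questions follow: "*Can a deleted example pass on much more exposure than it had?*" and "*Can an example be certified to keep a small exposure, whatever else is deleted?*" Standard estimates go through the smallest eigenvalue of $K$, so a single pair of near-duplicates anywhere in the data makes them vacuous. We answer both questions without using that eigenvalue. Our **contributions** are as follows.

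**We prove an inverse-distance law for the ReLU NTK of any depth.** The interaction $(K^{-1})_{ij}=\partial\alpha_j/\partial y_i$ between two examples is at most a constant over their distance, wherever the other examples lie (Theorem 1). For distance matrices we find the optimal constant (Theorem 2).

**We bound the privacy onion.** Any number of pruning rounds amplifies exposure by at most one constant factor (Theorem 3). Each example also has an explicit ceiling that holds on all subsets of the data at once (Theorem 4). Both bounds are attained up to constants, and the first fails for smooth activations.

**We prove a transfer guarantee for distillation.** The reconstruction loss controls how well a distilled dataset transfers to an approximate kernel, while the kernel inducing points loss does not (Theorem 5).

## 2 Background and Related Works

**Dataset Reconstruction.** Haim et al. (2022) recover training images from optimality conditions, and Loo et al. (2024) prove full recovery at infinite width. Iurada et al. (2025) and Tansley et al. (2026) give finite-width guarantees for random features. The width required by Tansley et al. depends explicitly on $\|\alpha\|_1$ and $\min_i|\alpha_i|$. Tansley and Cartis (2026) identify the examples with nonzero coefficients under weight decay towards the initialization. These works take the coefficients as given. We study how they change with the dataset.

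**The Privacy Onion.** Carlini et al. (2022) discovered the effect for membership inference, and Wahdany et al. (2026) observe it in data curation. Tramèr et al. (2022) show that inserting examples can also expose others. This evidence is mainly experimental.

**Neural Tangent Kernel.** The ReLU NTK (Jacot et al., 2018) has the same function space on the sphere as the Laplace kernel (Geifman et al., 2020; Chen and Xu, 2021; Bietti and Bach, 2021). Appendix A follows Chen and Xu in reading Taylor coefficients from the singularity of the kernel, and carries the expansion one order further. Equivalence of norms controls quadratic forms, which is too weak to bound off-diagonal entries of an ill-conditioned inverse. Bounds on the smallest eigenvalue necessarily assume random or separated data (Nguyen, Mondelli and Montúfar, 2021; Karhadkar et al., 2024).

**Kernel Interpolation.** Ball (1992) bounds the inverse of a distance matrix in terms of the minimal separation. De Marchi and Schaback (2010) and Hangelbroek et al. (2010) bound interpolation weights for quasi-uniform points in a fixed dimension. The closest result we know without geometric assumptions is due to Mayboroda and Maz'ya (2009). For the bilaplacian in $\mathbb R^3$, whose fundamental solution is a multiple of $\|x\|$, they prove $|\nabla_x\nabla_yG(x,y)|\le C/\|x-y\|$ for the Green function of an arbitrary bounded domain. They later treat polyharmonic operators, with constants depending on the order and dimension (2014). We take from them the idea of testing an equation against its solution weighted by a power of the distance. Theorem 2 is a discrete analogue of their estimate, with the optimal constant in all dimensions. We have not seen it stated before.

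## 3 An Inverse-Distance Law for the Neural Tangent Kernel

Inputs are distinct points $x_1,\dots,x_N$ on the unit sphere of $\mathbb R^d$, with $d\ge2$. Let
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$
Fix a bias scale $\beta>0$. Set $\Sigma_1=\Theta_1=u+\beta^2$ and $\rho_\ell=\Sigma_\ell/\Sigma_\ell(1)$, and define
$$\Sigma_{\ell+1}=\Sigma_\ell(1)\,\kappa_1(\rho_\ell)+\beta^2,\qquad \Theta_{\ell+1}=\Sigma_{\ell+1}+\kappa_0(\rho_\ell)\,\Theta_\ell .\tag{1}$$
The NTK of a fully connected ReLU network with $L\ge1$ hidden layers is $\Theta_{L+1}(x\cdot x')$.

We use only one property of this kernel. Call $k(x,x')=\kappa(x\cdot x')$, with $\kappa(u)=\sum_{n\ge0}b_nu^n$, **conical** if every $b_n$ is positive and, for some $c>0$,
$$k(x,x')=-c\|x-x'\|+S(x,x'),\qquad S(x,x')=\sum_{n\geq 0} s_n(x\cdot x')^n,\qquad s_n=O(n^{-5/2}).\tag{2}$$
Appendix A shows that the NTK (1) is conical. From now on $k$ is conical. The letter $C$ denotes constants that depend only on $\kappa$, and so for the NTK only on $L$ and $\beta$.

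We measure the smoothness of a labeling function by its norm $\|f\|_R$ in the reproducing kernel Hilbert space of
$$R(x,x')=\|x-x'\|^3+6\,x\cdot x'=\sum_{n\ge0} r_n(x\cdot x')^n .$$
The binomial series gives $r_n>0$ and $r_n\asymp(n+1)^{-5/2}$. Thus $f(x)=\sum_n\langle A_n,x^{\otimes n}\rangle$ has $\|f\|_R^2\le C\sum_n(n+1)^{5/2}\|A_n\|^2$ in every dimension.

Let $K$ be the Gram matrix of $k$. It is positive definite because all $b_n$ are positive. For a ridge parameter $\lambda\ge0$, write $K_\lambda=K+\lambda I$. Write $f_X=(f(x_i))_i$.

**Theorem 1.** *For all $d$, $N$, $\lambda\ge0$ and all distinct inputs,*
$$\big|(K_\lambda^{-1})_{ij}\big|\le\frac1{c\|x_i-x_j\|+\lambda}+C\quad(i\ne j),\qquad\qquad \|K_\lambda^{-1}f_X\|_\infty\le C\|f\|_R .$$

We first treat the distance term in (2). We then show that $S$ changes each entry of the inverse by a bounded amount.

**Distance Matrices.** Let $z_1,\dots,z_N$ be distinct points of any Euclidean space, and let $D_{kl}=\|z_k-z_l\|$. Schoenberg (1937) proved that $v^\top Dv<0$ whenever $v\neq0$ and $\mathbf 1^\top v=0$. Hence
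$$B=\begin{pmatrix}D&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}$$
is invertible. Fix $j$ and let $(p,\mu)$ be column $j$ of $B^{-1}$, so that
$$Dp+\mu\mathbf 1=e_j,\qquad \mathbf 1^\top p=0.\tag{3}$$
Translate the points so that $z_j=0$. For a kernel $A$, write $[A]=\sum_{k,l}p_kp_lA(z_k,z_l)$. For any function $\phi$ with $\phi(0)=0$, equation (3) gives
$$\big[(\phi(x)+\phi(y))\,\|x-y\|\big]=-2\mu\sum_kp_k\phi(z_k).\tag{4}$$

Define $a_n>0$ by $1-\sqrt{1-t}=\sum_{n\ge1}a_nt^n$, so that $a_1=\frac12$ and $\sum_na_n=1$. Put
$$q=\|x\|^2+\|y\|^2,\qquad g=2\,x\cdot y,\qquad E_n=[g^nq^{1-n}]\quad(n\ge1).$$
Kernels containing a factor $g$ are defined to be zero when $x$ or $y$ is zero. Away from the origin, $q^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty\tau^{\gamma-1}e^{-\tau q}\,d\tau$ is positive semidefinite for $\gamma>0$. By the Schur product theorem so is $g^nq^{1-n}$, and therefore $E_n\ge0$.

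**Lemma 1.** *We have $\mu^2+\sum_{n\ge1}a_nE_n\le1$. In particular, $\mu^2+\|\sum_kp_kz_k\|^2\le1$.*

*Proof.* Let $s=\|x\|+\|y\|$ and $T=s\,(s-\|x-y\|)$. Put $m=\sum_kp_k\|z_k\|$. Row $j$ of (3) says that $m=1-\mu$. Since $\mathbf 1^\top p=0$, we have $[s^2]=2m^2$. Equation (4) with $\phi=\|\cdot\|$ then gives
$$[T]=2m^2+2\mu m=2m .$$

We now bound $[T]$ from below. The kernel $T$ vanishes when $x$ or $y$ is zero. Away from zero, the kernel
$$h=\frac{2\|x\|\|y\|}{s^2}=2\|x\|\|y\|\int_0^\infty\tau e^{-\tau s}\,d\tau$$
is positive semidefinite, with $0<h\le\frac12$ and $q=s^2(1-h)$. Since $|g|\le q$, we can expand $\|x-y\|=\sqrt q\sqrt{1-g/q}$ in an absolutely convergent series. This gives
$$T=s^2\big(1-\sqrt{1-h}\big)+(1-h)^{-1/2}\sum_{n\ge1}a_ng^nq^{1-n}.$$

The first term equals $2\|x\|\|y\|\sum_{n\ge1}a_nh^{n-1}$, which is $\|x\|\|y\|$ plus a positive semidefinite kernel. The factor $(1-h)^{-1/2}$ is $1$ plus a positive semidefinite kernel. By the Schur product theorem,
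$$2m=[T]\ge m^2+\sum_{n\ge1}a_nE_n .$$
Finally, $2m-m^2=1-\mu^2$ and $a_1E_1=\|\sum_kp_kz_k\|^2$. ∎

**Theorem 2.** *The distance matrix of any $N\ge2$ distinct points in any Euclidean space is invertible, and*
$$|(D^{-1})_{ij}|\le 1/D_{ij}\qquad(i\ne j).$$
*Equality holds when $N=2$. The solution of (3) satisfies $|p_i|\le1/D_{ij}$ for $i\neq j$.*

*Proof.* Call the points $y_k$, and translate so that $y_i=0$. For $k\ne i$ set $z_k=y_k/\|y_k\|^2$. Then $\|y_k-y_l\|=\|y_k\|\|y_l\|\|z_k-z_l\|$. Listing index $i$ last, we obtain $D=\Lambda B\Lambda$, where $B$ is the bordered matrix of the $z_k$ and $\Lambda=\mathrm{diag}((\|y_k\|)_{k\ne i},1)$. So $D$ is invertible and $(D^{-1})_{ij}=\mu/\|y_j\|$, with $\mu$ taken from column $j$ of $B^{-1}$. Lemma 1 gives $|\mu|\le1$.

Every bordered matrix $B$ arises in this way: translate its points off the origin, invert them, and add the origin. Diagonal congruence does not change the products $B_{ij}(B^{-1})_{ij}$. They are therefore at most $1$ in absolute value, which is the last claim. ∎

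**From Distances to the NTK.** The vector $p$ can be arbitrarily large. On a sphere, however, its energy in a smoother kernel is bounded.

**Lemma 2.** *If the $z_k$ lie on a sphere of radius $\varrho$, then $\big[\|x-y\|^3\big]\le42\varrho$.*

The proof is in Appendix B.

*Proof of Theorem 1.* By (2), $b_n\asymp(n+1)^{-3/2}$. So there is a constant $A$ with $|s_n|\le Ar_n$ and $r_n\le Ab_n$ for all $n$. We also write $R$ and $S$ for the corresponding Gram matrices. Since $f_Xf_X^\top\preceq\|f\|_R^2R\preceq A\|f\|_R^2K_\lambda$,
$$f_X^\top K_\lambda^{-1}f_X\le A\|f\|_R^2.\tag{5}$$
If $\lambda>c$, then $\|K_\lambda^{-1}\|\le1/c$, and both claims follow from (5) and Cauchy–Schwarz. So assume $\varepsilon=\lambda/c\le1$.

*Step 1: absorbing the ridge.* Let $D$ be the distance matrix of the inputs, and let $\tilde D=D+\varepsilon(\mathbf 1\mathbf 1^\top-I)$. The kernel $2-\|x-x'\|$ has positive Taylor coefficients in $x\cdot x'$. Hence
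$$G_{kl}=x_k\cdot x_l+\varepsilon(2-D_{kl})+\tfrac12\varepsilon^2\delta_{kl}$$
is a sum of three positive semidefinite matrices. It is the Gram matrix of points $\tilde x_k$ on a sphere of radius at most $2$, and $G_{kk}+G_{ll}-2G_{kl}=\tilde D_{kl}^2$.

Let $(p,\mu)$ solve (3) for $\tilde D$, and put $v=\sum_kp_kx_k$. Lemma 1 and Theorem 2 give
$$|\mu|\le1,\qquad\|v\|^2\le p^\top Gp\le1,\qquad |p_i|\le\frac1{D_{ij}+\varepsilon}\quad(i\neq j).\tag{6}$$

*Step 2: $p$ has bounded smooth energy.* By (3),
$$-p_j=-p^\top\tilde Dp=-p^\top Dp+\varepsilon\|p\|^2 .$$
Both terms on the right are nonnegative, so $|p_j|\geq\varepsilon p_j^2$ and $\varepsilon|p_j|\le1$. Expand the entrywise cube of $\tilde D$, and use $p^\top D^{\circ2}p=-2\|v\|^2$ and Lemma 2:
$$p^\top D^{\circ3}p=p^\top\tilde D^{\circ3}p+6\varepsilon\|v\|^2-3\varepsilon^2p^\top Dp+\varepsilon^3\|p\|^2\le84+6+3\varepsilon^2|p_j|\le93.$$
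Thus $p^\top Rp\le99$, and $|p^\top f_X|\le10\|f\|_R$ for every $f$.

*Step 3: perturbation.* In the feature map $(\sqrt{r_n}\,x^{\otimes n})_n$ of $R$, the kernel $S$ is represented by a diagonal operator of norm at most $A$. Also $\|1\|_R\le1$. So the function
$$\psi=\mu+c^{-1}\sum_kp_kS(x_k,\cdot)$$
has $\|\psi\|_R\le A':=1+10A/c$.

Since $K_\lambda=S+\lambda\mathbf 1\mathbf 1^\top-c\tilde D$, equation (3) gives $K_\lambda p=c(\psi_X-e_j)$. Equivalently,
$$K_\lambda^{-1}e_j=-p/c+K_\lambda^{-1}\psi_X.\tag{7}$$
Take the inner product of (7) with $f_X$. By Step 2, (5) and Cauchy–Schwarz,
$$|(K_\lambda^{-1}f_X)_j|\le(10/c+AA')\|f\|_R .$$
Since $j$ was arbitrary, this proves the second claim. For the first claim, read coordinate $i$ of (7), bound $p_i$ by (6), and apply the second claim to $\psi$. ∎

## 4 Which Datapoints Does Pruning Expose?

Let $\alpha=K_\lambda^{-1}y$. For a nonempty set $U\subseteq\{1,\dots,N\}$ of survivors, let $\alpha^U=(K_{UU}+\lambda I)^{-1}y_U$ be the coefficients after retraining. The case $\lambda=0$ is the setting of Loo et al.

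### 4.1 Deletion Amplifies by at Most a Constant

For a nonempty finite set $Z$ on the sphere, define the weights $w^Z(x)=(K_{ZZ}+\lambda I)^{-1}K_{Zx}$.

**Theorem 3.** *For $z\in Z$ and $x\notin Z$,*
$$|w^Z_z(x)|\le C\,\frac{\mathrm{dist}(x,Z)+\lambda}{\|x-z\|+\lambda}\le C.\tag{8}$$
*Consequently, for all labels, all $U$ and all $j\in U$,*
$$|\alpha^U_j-\alpha_j|\le C\sum_{i\notin U}|\alpha_i|\,\frac{\mathrm{dist}(x_i,X_U)+\lambda}{\|x_i-x_j\|+\lambda}\le C\sum_{i\notin U}|\alpha_i|.$$

*Proof.* Suppose $\lambda\le c$. Let $P$ be the inverse of the regularized Gram matrix of $Z\cup\{x\}$. Block inversion gives $w^Z_z(x)=-VP_{xz}$, where $V=1/P_{xx}$ is the Schur complement.

The number $V$ is the minimum of the regularized quadratic form over vectors whose $x$-coordinate is $1$. Testing with $e_x-e_{z^*}$, where $z^*\in Z$ is nearest to $x$, gives
$$V\le2\big(\kappa(1)-k(x,z^*)\big)+2\lambda\le C(\|x-z^*\|+\lambda).$$
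The last step uses (2) and $\sum_nn|s_n|<\infty$. Theorem 1 gives $|P_{xz}|\le C/(\|x-z\|+\lambda)$, which proves (8).

If $\lambda>c$, Cauchy–Schwarz gives $w^Z_z(x)^2\le\kappa(1)/c$, while the fraction in (8) is at least $c/(2+c)$. So (8) holds in this case too.

Finally, the rows of $K_\lambda\alpha=y$ indexed by $U$ say that $\alpha^U=\alpha_U+\sum_{i\notin U}\alpha_i\,w^{X_U}(x_i)$. ∎

The bound involves the *original* coefficients of the deleted examples. It therefore covers any number of adaptive pruning rounds, and the constant does not compound.

The same weights govern predictions. Let $f$ and $f^{-i}$ be the predictors trained with and without example $i$. Replacing $y_i$ by $f^{-i}(x_i)$ turns the first into the second, so
$$f(x)-f^{-i}(x)=\big(y_i-f^{-i}(x_i)\big)\,w^X_{x_i}(x).$$
By (8) and continuity, the influence of an example on any prediction is at most $C$ times its own leave-one-out error.

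### 4.2 The Onion Has a Core

**Theorem 4.** *Let $f$ satisfy $\|f\|_R<\infty$ and $f(x_j)=y_j$. Then*
$$\max_{U\ni j}|\alpha_j^U|\le C\|f\|_R+C\sum_{i\ne j}\frac{|y_i-f(x_i)|}{\|x_i-x_j\|}.\tag{9}$$

*Proof.* Write $y_U=f_{X_U}+(y_U-f_{X_U})$. The second vector vanishes at $j$. Apply the two bounds of Theorem 1 to $X_U$, and extend the sum from $U$ to all indices. ∎

If all labels come from one function $f$, every exposure stays below $C\|f\|_R$ at every stage of pruning. No arrangement of the inputs can break this bound. For labels $\pm1$, the constant function $f=y_j$ gives
$$\max_{U\ni j}|\alpha^U_j|\le C+C\sum_{i:\,y_i\ne y_j}\frac1{\|x_i-x_j\|},\tag{10}$$
which involves only the opposite class.

Now suppose the labels agree with $f$ outside a set $J$, and differ from it by at most $2$ on $J$. With $C$ as in (9), take a threshold $\tau>2C\|f\|_R$. Consider any pruning rule that deletes only examples whose current exposure exceeds $\tau$. By (9), it never deletes an example outside $J$ whose distance from $X_J$ is at least $4C|J|/\tau$. Pruning is thus confined to a neighborhood of the corrupted labels, whose radius has no further dependence on $N$ or $d$.

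### 4.3 Sharpness and the Role of the ReLU

Let $\lambda=0$. For two points at distance $r\to0$, direct inversion gives $|(K^{-1})_{12}|\sim1/(2cr)$. So the leading term of Theorem 1 is optimal within a factor of two. The bounds can also be attained by many examples at once.

**Proposition 1.** *For each $n\geq1$ there are $2n+1$ points on the unit sphere of $\mathbb R^3$, one of which, $e$, is at distance at least $1$ from the others, with the following properties.*

*(a) For some labels bounded by $\kappa(1)$, we have $\alpha_e=1$ and all other coefficients vanish. After $e$ is deleted, at least $n$ survivors have exposure at least $b_1/(3c)$.*

*(b) For some labels in $\{\pm1\}$, we have $|\alpha_e|\ge nb_1/(c\,\kappa(1))$.*

*In contrast, suppose $\kappa$ has positive Taylor coefficients and $\kappa'(1)<\infty$. Then on three points, deleting an example of exposure $1$ can raise another exposure from zero to an arbitrarily large value.*

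*Proof.* Let $e$ be a pole, and let $\omega_1,\dots,\omega_n$ be distinct points on the equator. Let $Z$ consist of the points $z_l^\pm=\cos t\,\omega_l\pm\sin t\,e$. Put $w=w^Z(e)$ and $v_l=w_l^+-w_l^-$. Subtracting the equations for $z^+_l$ and $z_l^-$ in $K_{ZZ}w=K_{Ze}$ gives
$$\sum_{l'}\big(k(z_l^+,z_{l'}^+)-k(z_l^+,z_{l'}^-)\big)v_{l'}=\kappa(\sin t)-\kappa(-\sin t).\tag{11}$$
As $t\to0$, the matrix on the left is $2ctI+O(t^2)$ by (2), and the right side is $2b_1t+O(t^3)$. Hence $v_l\to b_1/c$ for every $l$. Take $t$ small.

For (a), use the labels $k(\cdot,e)$. The coefficient vector is the indicator of $e$ before the deletion and $w$ after it. In each pair, one weight has magnitude at least $v_l/2$.

For (b), label $z_l^\pm$ by $\pm1$ and $e$ by $-1$. Block inversion gives $\alpha_e=-(1+\sum_lv_l)/V$, with $0<V\le\kappa(1)$.

If $\kappa'(1)<\infty$, take $n=1$ and the labels of (a). The coefficient on the left of (11) is now $\kappa(1)-\kappa(\cos2t)=O(t^2)$, so $v_1\to\infty$. ∎

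Part (a) shows that one deletion can expose half of a dataset that was completely hidden. Part (b) shows that the sum in (10) cannot be replaced by its largest term. The last statement covers the NTKs of tanh, softplus and GELU networks with biases.

## 5 Transferring Distilled Datasets to Finite Networks

Let $\lambda=0$. Let $f_X$ be the kernel interpolant of the training set, and let $f_Z$ be that of a distilled set $(Z,y_Z)$ with $M$ distinct points on the sphere. Kernel inducing points (KIP; Nguyen, Chen and Lee, 2021) minimizes the training error of $f_Z$. Loo et al. instead minimize their reconstruction loss,
$$\mathcal L_{\rm RKIP}=\|f_X-f_Z\|_k^2,$$
and find that the result transfers much better to finite networks. Distilled points come from an optimizer, so we should not assume that they are separated. Theorem 3 lets us avoid that assumption.

**Theorem 5.** *Let $x$ be a point on the sphere, and let $\varepsilon>0$. Let $\hat k$ be a positive semidefinite kernel, such as a finite-width NTK, with $|\hat k-k|\le\varepsilon$ on all pairs from $Z\cup\{x\}$. Run gradient flow with kernel $\hat k$ on $\frac12\sum_{z\in Z}(f(z)-y_z)^2$, from the zero function, for time $1/(2M\varepsilon)$. The resulting predictor $\hat f$ satisfies*
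$$|\hat f(x)-f_Z(x)|\le C\,M\sqrt\varepsilon\,\big(\|f_X\|_k+\sqrt{\mathcal L_{\rm RKIP}}\big).$$

*Proof.* Write $K,\hat K$ for the Gram matrices on $Z$. Put $\eta=2M\varepsilon$ and $\xi=(\hat K+\eta I)^{-1}y_Z$. Since $\|\hat K-K\|\le\eta/2$, we have $\hat K+\eta I\succeq K$. Therefore
$$\eta\|\xi\|^2\le y_Z^\top(\hat K+\eta I)^{-1}y_Z\le y_Z^\top K^{-1}y_Z=\|f_Z\|_k^2 .$$

The coefficients of $\hat f$ are $\hat\alpha=\int_0^{1/\eta}e^{-t\hat K}y_Z\,dt$. Apply the inequalities $(1-e^{-s})/s\le2/(1+s)$ and $e^{-s}\le1/(1+s)$ to the eigenvalues of $\hat K/\eta$. This gives $\|\hat\alpha\|\le2\|\xi\|$ and $\|y_Z-\hat K\hat\alpha\|\le\eta\|\xi\|$, and hence $\|y_Z-K\hat\alpha\|\le2\eta\|\xi\|$. Now
$$f_Z(x)-\hat f(x)=w^Z(x)^\top(y_Z-K\hat\alpha)+(K_{xZ}-\hat K_{xZ})\hat\alpha .$$
By (8) and continuity, $\|w^Z(x)\|\le C\sqrt M$. So the difference is at most $C\sqrt M\,\eta\|\xi\|\le C\sqrt{M\eta}\,\|f_Z\|_k$ in absolute value. Finally, $\|f_Z\|_k\le\|f_X\|_k+\sqrt{\mathcal L_{\rm RKIP}}$. ∎

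The KIP loss admits no such guarantee. Take the training set $\{\pm e\}$ with labels $\pm1$. Distill it to the pair $z_1^\pm$ of Proposition 1 (with $n=1$), with labels $\pm1/v_1$. These labels stay bounded as $t\to0$, and the KIP loss is exactly zero. Yet after any fixed training time $\tau$, even with $\hat k=k$, the prediction at $e$ is at most $\tau(\kappa(\sin t)-\kappa(-\sin t))/v_1$. This tends to $0$, whereas $f_Z(e)=1$.

## 6 Discussion, Limitations, and Conclusion

The ReLU NTK matrix can be arbitrarily ill-conditioned, but each off-diagonal entry of its inverse is bounded in terms of a single distance. This limits what one example can inherit from another, gives each example a ceiling under arbitrary pruning, and yields a transfer guarantee for distillation by reconstruction.

The results have several limitations. They concern dual coefficients, whose link to reconstruction error at finite width is largely empirical. A bounded coefficient is not a privacy guarantee, since any nonzero coefficient suffices for recovery at infinite width. We assume inputs on the sphere and a positive bias scale. Without biases the kernel has a second singularity at antipodal pairs, which we do not treat. The additive constant in Theorem 1 depends on the depth and is not optimized. Theorem 5 concerns linearized training with early stopping, so it only partly explains the distillation experiments of Loo et al.

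Two questions remain open. One is whether the inverse-distance law holds for early-stopped coefficients, as it does for every ridge. The other is whether it extends to convolutional kernels.

## References

K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory*, 1992.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

N. Carlini, M. Jagielski, C. Zhang, N. Papernot, A. Terzis and F. Tramèr. The privacy onion effect: Memorization is relative. *NeurIPS*, 2022.

L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

S. De Marchi and R. Schaback. Stability of kernel-based interpolation. *Adv. Comput. Math.*, 2010.

A. Geifman, A. Yadav, Y. Kasten, M. Galun, D. Jacobs and R. Basri. On the similarity between the Laplace and neural tangent kernels. *NeurIPS*, 2020.

N. Haim, G. Vardi, G. Yehudai, O. Shamir and M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.

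T. Hangelbroek, F. Narcowich and J. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 2010.

L. Iurada, S. Bombari, T. Tommasi and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.

A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

K. Karhadkar, M. Murray and G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. *NeurIPS*, 2024.

N. Loo, R. Hasani, M. Lechner, A. Amini and D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*, 2024. arXiv:2302.01428.

S. Mayboroda and V. Maz'ya. Boundedness of the gradient of a solution and the Wiener test of order one for the biharmonic equation. *Invent. Math.*, 2009.

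S. Mayboroda and V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.*, 2014.

Q. Nguyen, M. Mondelli and G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.

T. Nguyen, Z. Chen and J. Lee. Dataset meta-learning from kernel ridge-regression. *ICLR*, 2021.

I. J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Ann. of Math.*, 1937.

E. Tansley and C. Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583, 2026.

E. Tansley, R. Makhlouf, E. Massart and C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519, 2026.

F. Tramèr et al. Truth serum: Poisoning machine learning models to reveal their secrets. *CCS*, 2022.

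D. Wahdany, M. Jagielski, A. Dziedzic and F. Boenisch. Curation leaks: Membership inference attacks against data curation for machine learning. arXiv:2603.00811, 2026.

## Appendix

## A The ReLU NTK Is Conical

**Positivity.** We have $\kappa_0=\frac12+\frac1\pi\arcsin$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. So both functions have nonnegative Taylor coefficients that sum to $1$. All the functions in (1) therefore have nonnegative, summable coefficients.

Infinitely many coefficients of $\kappa_1$ are positive, and $\rho_1$ has positive constant and linear terms. Hence every coefficient of $\Sigma_2$ is positive. Coefficientwise, $\Sigma_{\ell+1}\ge\frac12\Sigma_\ell$ and $\Theta_{L+1}\ge\Sigma_{L+1}$. Thus $b_n>0$ for all $n$.

**The singularity.** Call a power series with absolutely summable coefficients *regular* if it meets two conditions:

- It continues analytically across every point of the unit circle other than $1$.
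- Near $1$ in the closed disc, it equals $\Phi(\sqrt{1-u})$ with $\Phi$ analytic at $0$.

Sums and products of regular series are regular. We show by induction that $\rho_\ell$ is regular and that, near $1$,
$$1-\rho_\ell(u)=(1-u)\,\Phi_\ell(\sqrt{1-u}),\qquad \Phi_\ell\text{ analytic at }0,\qquad\Phi_\ell(0)=1/\Sigma_\ell(1).$$

This is clear for $\ell=1$. Assume it for $\ell$. The coefficients of $\rho_\ell$ are nonnegative and sum to $1$, and the first two are positive. So $|\rho_\ell(u)|<1$ whenever $|u|\le1$ and $u\ne1$. Hence $\kappa_0(\rho_\ell)$ and $\kappa_1(\rho_\ell)$ are analytic near every such $u$.

Near $\rho=1$,
$$\kappa_0(\rho)=1-\tfrac2\pi\arcsin\sqrt{(1-\rho)/2},\qquad 1-\kappa_1(\rho)=\int_\rho^1\kappa_0=(1-\rho)H(\sqrt{1-\rho}),$$
where $H$ is analytic at $0$ and $H(0)=1$. Also $\sqrt{1-\rho_\ell}=\sqrt{1-u}\,\sqrt{\Phi_\ell(\sqrt{1-u})}$ is analytic in $\sqrt{1-u}$. So both compositions are regular. The identity
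$$1-\rho_{\ell+1}=\frac{\Sigma_\ell(1)}{\Sigma_{\ell+1}(1)}\big(1-\kappa_1(\rho_\ell)\big)$$
completes the induction.

It follows that $\kappa=\Theta_{L+1}$ is regular. Write $\kappa=\sum_{i\ge0}\gamma_i(1-u)^{i/2}$ near $1$. The functions $\Sigma_\ell$ have no term in $\sqrt{1-u}$, while
$$\kappa_0(\rho_\ell)=1-\frac{\sqrt{2-2u}}{\pi\sqrt{\Sigma_\ell(1)}}+O(1-u).$$
So (1) gives $\gamma_1=-c\sqrt2$, where
$$c=\frac1\pi\sum_{\ell=1}^L\frac{\Theta_\ell(1)}{\sqrt{\Sigma_\ell(1)}}>0 .$$

**The coefficients.** We use Darboux's method. The function $\kappa-\sum_{i\le6}\gamma_i(1-u)^{i/2}$ is $C^3$ on the unit circle, so its Taylor coefficients are $O(n^{-3})$. The terms with even $i$ are polynomials. The terms with $i=3,5$ have coefficients $O(n^{-5/2})$. Since $\|x-x'\|=\sqrt{2-2\,x\cdot x'}$, this proves (2). ∎

## B Proof of Lemma 2

Scaling the points by $\varrho$ divides $p$ by $\varrho$, so we may take $\varrho=1$. The sphere passes through $z_j=0$. Its center $o$ therefore has norm $1$, and
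$$\|z_k\|^2=2\,o\cdot z_k\quad\text{for all }k.\tag{12}$$

**An expansion with no linear term.** For $|t|\le1$,
$$(1-t)^{3/2}-3(1-t)^{1/2}=-(2+t)\sqrt{1-t}=-2+\sum_{n\ge2}(2a_n+a_{n-1})t^n .$$
Substitute $t=g/q$ and multiply by $q^{3/2}$. With $H_n=[g^nq^{3/2-n}]$, we obtain
$$\big[\|x-y\|^3\big]=3\big[q\,\|x-y\|\big]-2\big[q^{3/2}\big]+\sum_{n\ge2}(2a_n+a_{n-1})H_n .\tag{13}$$

**The first two terms.** Let $v=\sum_kp_kz_k$. By (4), (12) and Lemma 1,
$$\big[q\,\|x-y\|\big]=-4\mu\,o\cdot v\le2(\mu^2+\|v\|^2)\le2 .$$
Next,
$$q^{3/2}=\frac3{4\sqrt\pi}\int_0^\infty(e^{-\tau q}-1+\tau q)\,\tau^{-5/2}\,d\tau .$$
We have $[1]=[q]=0$ because $\mathbf 1^\top p=0$, and $[e^{-\tau q}]$ is a square. Hence $[q^{3/2}]\ge0$.

**The series.** For $n\geq2$, define the tensors
$$F_n(\tau)=\sum_kp_k\,e^{-\tau\|z_k\|^2}(\sqrt2\,z_k)^{\otimes n}.$$
They decay exponentially in $\tau$, and for $\gamma>0$,
$$[g^nq^{-\gamma}]=\frac1{\Gamma(\gamma)}\int_0^\infty\tau^{\gamma-1}\|F_n(\tau)\|^2\,d\tau .$$
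By (12), $F_n'$ is $-\sqrt2$ times the contraction of $F_{n+1}$ with the unit vector $o$. So $\|F_n'\|\le\sqrt2\,\|F_{n+1}\|$. Integration by parts and Cauchy–Schwarz now give
$$H_n=-\frac2{\Gamma(n-\frac12)}\int_0^\infty\tau^{n-3/2}\langle F_n,F_n'\rangle\,d\tau\le\frac{2\sqrt2\,\sqrt{\Gamma(n-1)\Gamma(n)}}{\Gamma(n-\frac12)}\sqrt{E_nE_{n+1}} .$$
Log-convexity of $\Gamma$ gives $\Gamma(n)^2\le(n-\frac12)\Gamma(n-\frac12)^2$. For $n\ge2$ this implies $\Gamma(n-1)\Gamma(n)\le\frac32\Gamma(n-\frac12)^2$. Hence
$$H_n\le2\sqrt3\sqrt{E_nE_{n+1}}\le2(E_n+E_{n+1}).$$

Since $a_{n+1}/a_n=(2n-1)/(2n+2)$, we have $2a_n+a_{n-1}\le6a_n\le12a_{n+1}$ for $n\ge2$. By Lemma 1, the series in (13) is at most
$$12\sum_{n\ge2}a_nE_n+24\sum_{n\ge2}a_{n+1}E_{n+1}\le36 .$$
Thus $\big[\|x-y\|^3\big]\le6+36=42$. ∎
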